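\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\def\E{{\rm E}\,}
\def\id{{\rm id}}
\def\clip{{\rm clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Minimax Estimation of a Common Shape in a Location--Scale Model with an Unknown Detector Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass spectra can be modeled as location--scale transforms of one common shape. We study this model when the intensities also pass through an unknown increasing response function. There are $n$ spectra, each observed at $T$ well-spread points. The shape and the response have $s\ge2$ bounded derivatives, and the slope of the response is bounded away from zero. A fixed fraction of the spectra is assumed to form triples whose location--scale pairs are close to one another but bounded away from collinearity. One such triple identifies the shape and gives $\sqrt T$-consistent scale ratios. Under sub-Gaussian errors, a multi-step estimator of the shape has uniform risk at most of order $\{\log T/(nT)\}^{s/(2s+1)}+T^{-s/2}$. For normal errors of known variance and $n\asymp T^A$, we determine the minimax rate for every $A\ge0$. If $A\le s-1/2$, it is the rate that applies when the response and all locations and scales are known. If $A>s-1/2$, it is $(T\log T)^{-s/2}$. We also show that non-collinearity cannot be dropped.
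\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_{it}=\Phi\{\alpha_i+\beta_i m(x_{it})\}+\sigma_i(x_{it})\epsilon_{it},
\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
in which $m$ is a shape shared by all individuals, $\alpha_i$ and $\beta_i>0$ are the location and scale of individual $i$, and $\Phi$ is an increasing function. All of these are unknown. The design points lie in $[0,1]$ and the errors are independent with mean zero. We ask how well $m$ and the ratios $\beta_j/\beta_i$ can be estimated.

With $\Phi$ equal to the identity, \eqref{model} is the model that Ma, Feng, Chen and Ying (2013) proposed for mass spectra. There $x$ is the mass-to-charge ratio, $m$ is the profile of protein abundance, and $\alpha_i$ and $\beta_i$ describe the background and the amount of material in a sample. That model presupposes that recorded intensity is linear in abundance. Detectors saturate, however, and intensities are often transformed during pre-processing. If $\Phi$ is ignored, relative peak heights and scale ratios are distorted by an amount that does not decrease with the sample size. It is therefore important to know whether the spectra can calibrate the detector by themselves, without standards of known abundance.

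An affine change of $m$ can be absorbed into the $(\alpha_i,\beta_i)$. We thus fix two points $0\le a<b\le1$, such as a baseline position and a reference peak, and set $m(a)=0$ and $m(b)=1$. An affine change of the argument of $\Phi$ can be absorbed as well, and it affects neither $m$ nor $\beta_j/\beta_i$. The real difficulty is that a nonlinear transformation may be moved from $\Phi$ to $m$. A single spectrum cannot rule this out.

Estimation of a common shape goes back to Lawton, Sylvestre and Maggio (1972). Kneip and Engel (1995) and Bigot and Gendre (2013) obtain rates when the response is linear. For a linear response and $s=2$, Ma et al.\ (2013) obtain $\sqrt T$-consistent scales, and the pooled rate $(nT)^{-2/5}$ for the shape when $n=O(T^{1/4})$. Unknown links are treated by Horowitz (2001) and Horowitz and Mammen (2007). Their rates for the component functions require at least two continuously distributed covariates, whereas the second covariate in \eqref{model} is a label with two unknown scores. The closest problem is the recovery of a camera response from several exposures (Debevec and Malik, 1997), which corresponds to $\alpha_i=0$. Grossberg and Nayar (2003) analyze it without noise and show that unknown exposures leave the response ambiguous up to a power. Identification by iterating maps between a few groups also appears in D'Haultf{\oe}uille and F\'evrier (2015) and Torgovitsky (2015). We know of no earlier minimax theory for \eqref{model}.

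In this paper we show that letting both location and scale vary removes the ambiguity, and does so stably. Three spectra suffice if their points $(\alpha_i,\beta_i)$ are close enough and span a triangle. Assuming smoothness of order $s\ge2$, well-spread designs, sub-Gaussian errors and a positive fraction of such triples, we construct an estimator that attains the pooled uniform rate for all $3\le n=O(T^{s-1/2})$. The exponent $s-1/2$ is sharp. Beyond it, the incidental parameters (Neyman and Scott, 1948) can hide fine structure of $\Phi$, and with it fine structure of $m$. For normal errors of known variance we obtain matching upper and lower rates whenever $n$ is of the order of a power of $T$. The lower bounds require the constants defining the parameter space to be generous enough.

\section{Main Results}

Write $g_i(u)=\alpha_i+\beta_iu$, $f_i=\Phi(g_im)$ and $\Psi=\Phi^{-1}$. Composition with an affine map $g$ is written as a product, and $|g|$ is the larger absolute value of its two coefficients. The supremum norm is $\|\cdot\|$, or $\|\cdot\|_V$ on a set $V$. We also use
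$$W(f)=\sup_{0\le x<x'\le1}\Big|\int_x^{x'}f\Big|.$$
An integer $s\ge2$ and constants $L\ge2$ and $\gamma>0$ are fixed and known. Unless stated otherwise, $c$, $C$ and implied constants depend only on $s,L,\gamma,a,b$.

Three individuals form a \emph{regular triple} if their points $(\alpha_i,\beta_i)$ span a triangle of area at least $\gamma$ and, for any two of them,
\begin{equation}\label{overlap}
|g_j^{-1}g_i(u)-u|\le 1/10\qquad(0\le u\le1).
\end{equation}
The \emph{range} of the triple is the union of its three sets $g_im([0,1])$. By \eqref{overlap} it is an interval.

\subsection{A multi-step estimation method}\label{method}

The method alternates between the parametric and nonparametric components, as does that of Ma et al.\ (2013). It refers to Conditions C1--C4 and Corollary \ref{linear}, which are stated in Section \ref{large}.

Order the design points of each spectrum and assign them alternately to two halves. Given $h$ with $1/h$ an integer, cut $[0,1]$ into bins of width $h$, and each bin into $2s$ equal cells. From a given half, take one point in every second cell. In each bin, interpolate the $s$ responses by a polynomial of degree less than $s$. We call the resulting piecewise polynomial a \emph{replicate} of $f_i$. Repeating this with unused points gives $Q\asymp Th$ independent replicates. The first half is used with a bin width of order $T^{-1/2}$, and the second with
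\begin{equation}\label{band}
h\asymp\{\log T/(nT)\}^{1/(2s+1)}+(T\log T)^{-1/2}.
\end{equation}

\begin{itemize}
\item[(a)] Let $\check f_i$ be the average of the replicates from the first half. Let $(\Phi^0,m^0,g_1^0,\ldots,g_n^0)$ minimize $\sum_iW\{\Phi(g_im)-\check f_i\}^{2s}$ subject to C1 and C4, and put $f_i^0=\Phi^0(g_i^0m^0)$.

The fit has at least $\gamma n$ disjoint regular triples. Put $c_0=\gamma/(8L^3)$. Shorten the range of each triple by $c_0/4$ at both ends, and round the ends inward to multiples of $c_0/4$. Let $V=[v_0,v_1]$ be the most frequent result, and retain the $N\ge cn$ triples that give it. Choose an interval $\mathcal X$ with $m^0(\mathcal X)=[0.4,0.6]$. Start from $(\tilde\Phi,\tilde m)=(\Phi^0,m^0)$.

\item[(b)] For each retained individual, regress $\tilde\Psi(f_i^0)$ on $(1,\tilde m)$ by least squares in $L^2(\mathcal X)$, where $\tilde\Psi=\tilde\Phi^{-1}$. Clip the coefficients to the box $|g-g_i^0|\le\eta$, where $\eta$ is a small constant. Call the result $\tilde g_i$.

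\item[(c)] Put $\tilde f_i=\tilde\Phi(\tilde g_i\tilde m)$. From unused replicates of the second half, form averages $\hat f_i^{(1)},\ldots,\hat f_i^{(s-1)}$ of $q$ replicates each. Truncate them at $\pm(3L^3+1)$, and set
$$\hat z_i=\sum_{j=1}^{s-1}\frac{\tilde\Psi^{(j)}(\tilde f_i)}{j!}\prod_{l=1}^j(\hat f_i^{(l)}-\tilde f_i).$$
The \emph{targets} are the values of $\mu=m-\tilde m$ and $\phi=\tilde\Psi\circ\Phi-\id$ on grids of mesh of order $T^{-s}$ in $[0,1]$ and in $V$. For each target and each retained triple, take the measures $\nu_i$ of Corollary \ref{linear} and compute
\begin{equation}\label{U}
U=\sum_{i\ {\rm in\ the\ triple}}\int\hat z_i\,d\nu_i.
\end{equation}
Average over the triples to get $\hat\mu(x)$ and $\hat\phi(v)$.

The new $\tilde m$ is the closest function to $\tilde m+\hat\mu$, in maximum norm on the grid, among those that satisfy C1 and lie within $\eta$ of $m^0$. The new $\tilde\Phi$ is the closest function to $v\mapsto\tilde\Phi\{v+\hat\phi(v)\}$ among those that agree with $\Phi^0$ at $v_0$ and $v_1$ and satisfy C1 with a larger constant $L_1$.

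\item[(d)] Run (b) and (c) in rounds labeled $k=k_0,k_0-1,\ldots,1$, where $k_0=\lceil s\log_2T\rceil$. Round $k$ uses $q=\lfloor Q/(2sk^2)\rfloor$. The final values are $\hat\Phi$ and $\hat m$.
\end{itemize}

The constants $\eta$ and $L_1$ are specified in the Appendix. Minimizations may be carried out over finite $T^{-2s}$-nets, and clipped coefficients rounded to the same precision. This settles measurability and changes none of the bounds.

When the errors are normal with known variance and $n$ is very large, we modify (c) to undo part of the error in the $\tilde g_i$. The tool is a deconvoluting kernel (Stefanski and Carroll, 1990). Let $K$ be a Schwartz probability density on $\mathbb R^6$ whose Fourier transform has compact support. Put $K_\lambda(z)=\lambda^3K(\sqrt\lambda z)$, and let $K_\lambda^*$ be the Schwartz function whose convolution with the standard normal density is $K_\lambda$.

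\begin{itemize}
\item[(c$^*$)] Take one more average $\hat f_i^{(0)}$ of $q$ unused replicates, without truncation. Regress $\tilde\Psi(\tilde f_i)+\tilde\Psi'(\tilde f_i)(\hat f_i^{(0)}-\tilde f_i)$ on $(1,\tilde m)$ in $L^2(\mathcal X)$. Given the past, the six coefficients of a triple are normal with a known covariance of order at most $k^2/T$. Add independent normal noise to obtain a vector $\hat g$ with covariance $\tau^2I_6$, where $\tau=Ck/\sqrt T$. Regard \eqref{U} as a function $U(\cdot)$ of the six coefficients used in (c), and replace it by
$$U^*=\int U\{\clip(\hat g+\tau z)\}K_\lambda^*(z)\,dz.$$
Here the clipping is as in (b), and $\lambda$ is a small multiple of $\log T$.
\end{itemize}

\subsection{Large Sample Properties}\label{large}

We work under four conditions.

\begin{itemize}
\item[C1.] We have $m(a)=0$, $m(b)=1$ and $\|m^{(j)}\|\le L$ for $0\le j\le s$. The function $\Phi$ is defined on $\mathbb R$, with $|\Phi(0)|\le L$, $\Phi'\ge1/L$ and $\|\Phi^{(j)}\|\le L$ for $1\le j\le s$. Also $|\alpha_i|\le L$ and $1/L\le\beta_i\le L$. A bound on an $s$-th derivative means a Lipschitz bound on the preceding one.
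\item[C2.] The design is fixed. For each $i$, every interval in $[0,1]$ of length $l\ge T^{-2/3}$ contains at least $Tl/L$ of the $x_{it}$.
\item[C3.] The errors $\sigma_i(x_{it})\epsilon_{it}$ are independent and centered, with sub-Gaussian norms $\|\cdot\|_{\psi_2}$ at most $L$.
\item[C4.] There are at least $\gamma n$ disjoint regular triples.
\end{itemize}

Condition C1 allows $m$ to have peaks and flat stretches. Condition C2 holds for regular grids when $T$ is large. For suitable $L$ it also holds with probability tending to one for independent design points with densities bounded below, if $n$ is polynomial in $T$. Condition C3 allows arbitrary bounded heteroscedasticity. In C4, the triples need not be known. If the $(\alpha_i,\beta_i)$ are sampled from any density on the rectangle in C1, then C4 holds for some $\gamma$ with probability tending to one as $n\to\infty$. Indeed, three draws fall in one small square with positive probability and are almost surely not collinear.

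Call $(\tilde m,\tilde g_1,\tilde g_2,\tilde g_3,V)$ \emph{admissible} if the following hold. The function $\tilde m$ satisfies C1, and the $\tilde g_i$ satisfy C1 with $2L$ for $L$. The triple is regular with $\gamma/2$ for $\gamma$ and $1/8$ for $1/10$. Finally, $V=[v_0,v_1]$ is contained in the range of the triple, and its ends are within $c_0$ of the ends of that range. We then write $S_i=\{x:\tilde g_i\tilde m(x)\in V\}$.

The upper bounds rest on a deterministic rigidity property.

\begin{lemma}\label{rigid}
Let $(\tilde m,\tilde g_1,\tilde g_2,\tilde g_3,V)$ be admissible and let $L'\ge1$. Let $m$ satisfy $\|m\|\le L'$, $m(a)=0$ and $m(b)=1$. Let $g_1,g_2,g_3$ be increasing affine maps with $|g_i|,|g_i^{-1}|\le L'$. Let $\Theta$ be continuous on $V$, with difference quotients at least $1/L'$. If
\begin{equation}\label{hyp}
\|\Theta(\tilde g_i\tilde m)-g_im\|_{S_i}\le\delta\qquad(i=1,2,3),
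\end{equation}
then $\|m-\tilde m\|+\|\Theta-\ell\|_V\le C\delta$ for some affine $\ell$, where $C$ depends only on $L$, $L'$ and $\gamma$.
\end{lemma}

Taking $\Theta=\Psi\circ\tilde\Phi$ and $\delta=0$ shows that one regular triple identifies $m$. The bound is linear in $\delta$ and involves no derivatives, so the recovery of $m$ is well posed. The proof uses the fact that the commutator of two affine maps is a translation, which the maps themselves rescale. This mechanism is familiar from the rigidity theory of solvable group actions; see, for example, Burslem and Wilkinson (2004). Linearizing the lemma gives the weights of step (c).

\begin{corollary}\label{linear}
Fix an admissible configuration. Consider all Lipschitz $\phi$ vanishing at $v_0$ and $v_1$, all continuous $\mu$ vanishing at $a$ and $b$, and all affine $\ell_1,\ell_2,\ell_3$, and put
\begin{equation}\label{z}
z_i=\phi(\tilde g_i\tilde m)+\tilde\beta_i\mu+\ell_i\tilde m\quad\mbox{on }S_i.
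\end{equation}
For each $x\in[0,1]$ there are signed measures $\nu_i$ on $S_i$, of total variation at most $C$, such that $\sum_i\int z_i\,d\nu_i=\mu(x)$ for all these $\phi,\mu,\ell_i$. The same holds with $\phi(v)$ in place of $\mu(x)$, for each $v\in V$.
\end{corollary}

We first treat the scale parameters.

\begin{theorem}\label{par}
Suppose that C1--C3 hold, that $n=3$, and that the three individuals form a regular triple. For $T$ large, the fit in step (a) satisfies
$$\E(\beta_j^0/\beta_1^0-\beta_j/\beta_1)^2\le C/T\qquad(j=2,3).$$
\end{theorem}

For the nonparametric components define
$$\mathcal L=\|\hat m-m\|+\inf_{\ell\ {\rm affine}}\|\hat\Phi-\Phi\circ\ell\|_V,$$
where $V$ is the interval selected in step (a).

\begin{theorem}\label{upper}
Suppose that C1--C4 hold.
\begin{itemize}
\item[(i)] There is a $T_0$ such that, for all $T\ge T_0$ and $n\ge3$,
$$\E\mathcal L\le C\Big(\frac{\log T}{nT}\Big)^{s/(2s+1)}+CT^{-s/2}.$$
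\item[(ii)] Suppose also that the errors are $N(0,\sigma^2)$ with $\sigma$ known, and that $n\ge T^{s-1/2+\kappa}$ for a fixed $\kappa>0$. With step (c$^*$), and with $C$, $T_0$ and $\lambda/\log T$ depending also on $\kappa$,
$$\E\mathcal L\le C(T\log T)^{-s/2}.$$
\end{itemize}
\end{theorem}

Let $\mathcal R(n,T)=\inf_{\hat m}\sup\E\|\hat m-m\|$, where the supremum is over the parameters satisfying C1 and C4, and the errors are $N(0,\sigma^2)$ with $\sigma>0$ fixed and known. In the remaining results, $\gamma\le1/2000$, $L$ is large enough in terms of $s$, $b-a$ and $\sigma$, and the constants may depend on $\sigma$.

\begin{theorem}\label{lower}
For every fixed design and all $n\ge3$ and $T\ge1$,
$$\mathcal R(n,T)\ge c\Big\{\frac{\log(nT)}{nT}\Big\}^{s/(2s+1)}+c\{(T+\log n)\log n\}^{-s/2}.$$
The first term is a lower bound even if $\Phi$ and all $(\alpha_i,\beta_i)$ are known.
\end{theorem}

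Theorems \ref{upper} and \ref{lower} together give the minimax rate.

\begin{corollary}\label{rate}
Under C2, if $3\le n\asymp T^A$ for a fixed $A\ge0$, then as $T\to\infty$,
$$\mathcal R(n,T)\asymp
\begin{cases}
\{\log T/(nT)\}^{s/(2s+1)},& A\le s-1/2,\\
(T\log T)^{-s/2},& A>s-1/2.
\end{cases}$$
\end{corollary}

\begin{remark}
For $s=2$ the threshold is $n\asymp T^{3/2}$. The condition $n=O(T^{1/4})$ of Ma et al.\ (2013) has a different origin. They normalize by $\alpha_1=0$ and $\beta_1=1$, which passes the $T^{-1/2}$ error of one spectrum on to the shape.
\end{remark}

\begin{remark}
The second regime is caused by the unknown response. If $\Phi=\id$ is known, the average of all replicates, normalized at $a$ and $b$, has risk of order at most $h^s+\{\log T/(nTh)\}^{1/2}$ for any $h\ge T^{-3/5}$. For a suitable $h$, this is polynomially smaller than $(T\log T)^{-s/2}$ when $A>s-1/2$. Theorem \ref{lower} also shows that, for fixed $T$, the minimax risk is at least of order $(\log n)^{-s}$.
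\end{remark}

The last theorem shows that the rate of the first regime fails near every collinear configuration.

\begin{theorem}\label{collinear}
Let the errors be $N(0,\sigma^2)$, let $x_{it}=t/T$, and let $n\le T^{2s}$. Suppose that the points $(\alpha_i,\beta_i)$ lie on a fixed line and obey the bounds of C1 with $L/2$. Put $\theta_*=(nT)^{-(s-1)/(2s+1)}$. For $T$ large there are two parameter values satisfying C1 such that every estimator has $\E\|\hat m-m\|\ge c\theta_*$ at one of them. The first has the given points. The second has collinear points within $C\theta_*$ of them. The constants may depend on the line.
\end{theorem}

\section{Implications for Mass Spectrometry Data}

A dilution series with unknown factors changes only the scale, so its points lie on a line and Theorem \ref{collinear} applies. One further run with a different background, entering before the detector, can remove the degeneracy. For example, $(0,1)$, $(0,1.1)$ and $(0.1,1)$ form a regular triple with $\gamma=0.005$. The sizes of the two changes need not be known.

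Natural variation may supply little of this information. In Table 2 of Ma et al.\ (2013), the 33 fitted locations spread over an interval of length greater than $2$, yet all satisfy $|\hat\alpha_i-1.75(1-\hat\beta_i)|<0.2$. Those values were fitted with a linear response and are only suggestive. They do indicate that nearly collinear configurations can occur in practice.

\section{Discussion}

Under C1--C4, an unknown detector response costs nothing in rate as long as $n=O(T^{s-1/2})$. Variation in location and scale, usually regarded as a nuisance, is what makes the calibration possible. When $n$ is a larger power of $T$ and the errors are normal, the worst-case rate is set by the length of a spectrum.

Several questions remain. The constant in \eqref{overlap} was chosen for convenience, and we have not found the weakest overlap that suffices or tracked the dependence of the risk on $\gamma$. Our bounds leave a logarithmic gap when $n/T^{s-1/2}$ grows faster than $\log T$ but more slowly than every power of $T$, and they do not match for superpolynomial $n$. The estimator uses $s$, $L$ and $\gamma$, and we have not studied its computational cost or its numerical performance.

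\section*{Appendix}

We first record some elementary bounds. Put
$$d_i=W(f_i^0-f_i),\qquad \bar d=\Big(n^{-1}\sum_id_i^{2s}\Big)^{1/(2s)}.$$
If $w$ is bounded and Lipschitz, integration by parts gives $W(wf)\le CW(f)$. If $f$ is bounded and Lipschitz, integrating it near a maximum of $|f|$ gives $\|f\|\le CW(f)^{1/2}$. Now $\Psi(f_i^0)-\Psi(f_i)$ equals $f_i^0-f_i$ times the Lipschitz function $\int_0^1\Psi'\{f_i+t(f_i^0-f_i)\}dt$. Therefore
\begin{equation}\label{weak}
W\{\Psi(f_i^0)-\Psi(f_i)\}\le Cd_i,\qquad \|\Psi(f_i^0)-\Psi(f_i)\|\le Cd_i^{1/2}.
\end{equation}

For $h\ge T^{-3/5}$ and $T$ large, C2 provides $cTh$ points of each half in every cell. The nodes of a replicate are at least $h/(2s)$ apart, so the Lagrange basis polynomials are bounded on the bin. An average of $q$ replicates thus has bias $O(h^s)$. Its centered value at a point has $\psi_2$-norm $O(q^{-1/2})$. Since the bins are independent, its centered integral against a bounded function has $\psi_2$-norm $O\{(h/q)^{1/2}\}$. We have $\|f_i\|\le3L^3$, and $q\ge T^{1/3}$ in all rounds. Hence truncation preserves the pointwise $\psi_2$ bound and changes the mean by $O(e^{-cq})=O(h^s)$.

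For $\check f_i$, apply Doob's inequality to the partial sums of the centered bin integrals. The bias and the incomplete bins contribute $O(T^{-1/2})$ in every $L^p$. This gives $\E W(\check f_i-f_i)^p\le C_pT^{-p/2}$. The true parameter is feasible in step (a), so by Minkowski's inequality
\begin{equation}\label{mom}
\E\bar d^{\,p}\le C_pT^{-p/2}\quad\mbox{for every }p\ge1.
\end{equation}

\subsection*{Proof of Lemma \ref{rigid}}

\begin{proof}
Every point of $V$ is of the form $\tilde g_i\tilde m(x)$, so $\|\Theta\|_V\le C+\delta$. We may therefore assume that $\delta$ is smaller than a fixed constant. Let $J=\tilde m([0,1])$, which contains $[0,1]$.

\emph{Step 1: the affine maps.} Put $\tilde A=\tilde g_1^{-1}\tilde g_2$ and $\tilde B=\tilde g_1^{-1}\tilde g_3$, and define $A$ and $B$ from the $g_i$ in the same way. The symbol $\tilde G$ denotes one of $\tilde A^{\pm1},\tilde B^{\pm1}$, and $G$ its counterpart. Their slopes are $\tilde p$ and $p$. By admissibility, $|\tilde p-1|\le1/4$.

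The differences $\tilde D=\tilde A\tilde B-\tilde B\tilde A$ and $D=AB-BA$ are constants. For every real $u$,
\begin{equation}\label{D}
\tilde D=(\tilde Au-u)(1-\tilde B')-(\tilde Bu-u)(1-\tilde A').
\end{equation}
Also $\tilde D=\{\tilde A(1)-1\}\tilde B(0)-\tilde A(0)\{\tilde B(1)-1\}$, and $\tilde\beta_1^2|\tilde D|$ is twice the area of the triangle. Hence
$$c_1:=\gamma/(4L^2)\le|\tilde D|\le1/32.$$
By \eqref{D}, one of $\tilde A,\tilde B$ moves any given $u$ by at least $2c_1$, and its inverse moves $u$ the other way by at least $c_1$. Taking $u=1/2$ in \eqref{D} also shows that some $\tilde G$ has slope at least $1+4c_1$.

\emph{Step 2: an approximate conjugacy.} Call $u\mapsto\tilde Gu$ a \emph{move} if both points lie in $J$ and at least one is at distance $c_1$ or more from the ends of $J$. Write $\tilde G=\tilde g_j^{-1}\tilde g_i$. The common value $\tilde g_iu=\tilde g_j\tilde Gu$ is then at distance at least $c_1/(2L)=c_0$ from the ends of the range, so it lies in $V$.

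If $u\in J$ and $u>0.7$, choose $\tilde G$ with $\tilde Gu\le u-c_1$. Since $\tilde Gu\ge\tilde G(0.7)\ge0.575$, this is a move. The case $u<0.3$ is symmetric. Thus every point of $J$ reaches $J_0=[0.3,0.7]$ in a bounded number of moves.

In particular, each $u\in J$ has a smallest index $i$ with $\tilde g_iu\in V$. Define $M(u)=g_i^{-1}\Theta(\tilde g_iu)$ with this index. On $[0.05,0.95]$ the index is $1$, so there $M$ is continuous with difference quotients at least $c$. By \eqref{hyp}, $M\circ\tilde m=m+O(\delta)$. Applying \eqref{hyp} at preimages of the two points of a move gives
\begin{equation}\label{conj}
M(\tilde Gu)=GM(u)+O(\delta)\quad\mbox{for every move}.
\end{equation}

\emph{Step 3: the slopes agree.} The map $\tilde A\tilde B\tilde A^{-1}\tilde B^{-1}$ is translation by $\tilde D$, and $ABA^{-1}B^{-1}$ is translation by $D$. For $u\in J_0$, the successive points
$$u,\quad\tilde B^{-1}u,\quad\tilde A^{-1}\tilde B^{-1}u,\quad\tilde A^{-1}(u+\tilde D),\quad u+\tilde D$$
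lie in $[0.05,0.95]$. Four applications of \eqref{conj} yield
\begin{equation}\label{t1}
M(u+\tilde D)-M(u)=D+O(\delta)\qquad(u\in J_0).
\end{equation}
It follows that $|D|\ge c$. Applying \eqref{conj} at $u$ and at $u+\tilde D$ gives
\begin{equation}\label{t2}
M(w+\tilde p\tilde D)-M(w)=pD+O(\delta)\qquad(w\in\tilde GJ_0\supset[0.425,0.575]).
\end{equation}
For any continuous $M$ we have the identity
\begin{equation}\label{rot}
\int_{1/2}^{1/2+\tilde p\tilde D}\{M(u+\tilde D)-M(u)\}du=\int_{1/2}^{1/2+\tilde D}\{M(w+\tilde p\tilde D)-M(w)\}dw.
\end{equation}
Substituting \eqref{t1} and \eqref{t2} gives $(\tilde p-p)\tilde DD=O(\delta)$. Hence $p=\tilde p+O(\delta)$.

\emph{Step 4: $M$ is nearly affine on $J_0$.} Let $\psi(u)=M(u)-(D/\tilde D)u$, and let $\omega$ be its oscillation on $J_0$. By \eqref{t1}, its oscillation on $P=[1/2,1/2+|\tilde D|]$ is at least $\omega-C\delta$. Take $\tilde G$ with $\tilde p\ge1+4c_1$, so that $p\ge1+2c_1$. For $u,u'\in P$, \eqref{conj} and Step 3 give
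$$\psi(\tilde Gu)-\psi(\tilde Gu')=p\{\psi(u)-\psi(u')\}+O(\delta).$$
Since $\tilde GP\subset J_0$, we get $p(\omega-C\delta)\le\omega+C\delta$, and so $\omega\le C\delta$. Thus $M=\ell_0+O(\delta)$ on $J_0$ for an affine $\ell_0$.

\emph{Step 5: extension.} Using \eqref{conj} for $u\in[0.45,0.55]$, we find $|\ell_0\tilde G-G\ell_0|\le C\delta$ for all four maps. The relation $M=\ell_0+O(\delta)$ therefore passes along moves, and by Step 2 it holds on $J$. The normalization at $a$ and $b$ forces $|\ell_0-\id|\le C\delta$. Hence $\|m-\tilde m\|$, $|A-\tilde A|$ and $|B-\tilde B|$ are $O(\delta)$. With $\ell=g_1\tilde g_1^{-1}$ we get $|g_i-\ell\tilde g_i|\le C\delta$ for each $i$. Now \eqref{hyp} gives $\|\Theta-\ell\|_V\le C\delta$.
\end{proof}

\subsection*{Proof of Corollary \ref{linear}}

\begin{proof}
Apply Lemma \ref{rigid} to $\Theta=\id+t\phi$, $m=\tilde m-t\mu$ and $g_i=\tilde g_i-t\ell_i$. For small $t$ its assumptions hold with an $L'$ depending only on $L$, and $\Theta(\tilde g_i\tilde m)-g_im=tz_i+O(t^2)$. Since $\Theta$ fixes $v_0$ and $v_1$, we may take $\ell=\id$ at the cost of a factor two. Dividing by $t$ and letting $t\to0$ gives
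$$\|\mu\|+\|\phi\|_V\le C\max_i\|z_i\|_{S_i}.$$
So $\mu(x)$ and $\phi(v)$ are well-defined linear functionals of $(z_1,z_2,z_3)$, of norm at most $C$. Their domain is a subspace of the continuous functions on the disjoint union of the compact sets $S_i$. The Hahn--Banach and Riesz theorems provide the measures.
\end{proof}

\subsection*{Proof of Theorem \ref{par}}

\begin{proof}
Let $d=\max_id_i$. By \eqref{mom} it suffices to bound the error by $Cd$, and we may assume that $d$ is small. Use the proof of Lemma \ref{rigid} with $\tilde m=m^0$, $\tilde g_i=g_i^0$, $\Theta=\Psi\circ\Phi^0$, and $V$ the whole range. By \eqref{weak} we can take $\delta=Cd^{1/2}$, so $|D|\ge c$.

Step 3 involves only $M=g_1^{-1}\Theta\tilde g_1$, which is now defined on $\mathbb R$. Put $R_G=M\tilde G-GM$. Then
$$\beta_1R_A(m^0)=\{\Psi(f_2^0)-\Psi(f_2)\}-(\beta_2/\beta_1)\{\Psi(f_1^0)-\Psi(f_1)\},$$
so $W\{R_A(m^0)\}\le Cd$. Any $u,u'\in[0,1]$ are values $m^0(x),m^0(x')$. As $(m^0)'$ is Lipschitz,
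$$\int_u^{u'}R_A=\int_x^{x'}R_A(m^0)\,(m^0)'=O(d).$$
This substitution does not require $m^0$ to be monotone. The same bound holds for $R_B$, and $R_{G^{-1}}=-p^{-1}R_G\circ\tilde G^{-1}$.

The remainders in \eqref{t1} and \eqref{t2} are linear combinations of at most six terms, with bounded constant coefficients. Each term is $R_A$ or $R_B$ at an argument in $[0,1]$ that is affine in the variable, with slope bounded above and below. The integrals of these remainders in \eqref{rot} are therefore $O(d)$. Hence $p-\tilde p=O(d)$. The slopes of $A$ and $B$ are $\beta_2/\beta_1$ and $\beta_3/\beta_1$, which proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

\begin{proof}
\emph{Step 1: the starting value.} Condition on the first half of the data. Let $\ell$ be the affine map that agrees with $\Psi\circ\Phi^0$ at $v_0$ and $v_1$. Its slope lies in $[L^{-2},L^2]$ and its intercept is bounded. Replace the true $(\Phi,g_i)$ by $(\Phi\circ\ell,\ell^{-1}g_i)$. This changes neither $m$ nor the $f_i$. The new parameters satisfy C1 with a constant $L_1=L_1(L,s)\ge L$, and $\Phi$ now agrees with $\Phi^0$ at $v_0$ and $v_1$.

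The ends of $V$ lie between $c_0/4$ and $c_0/2$ inside the range of each retained triple. We can therefore fix $\eta\le0.05$ so that every retained triple is admissible with $V$ whenever $\tilde m$ satisfies C1, $\|\tilde m-m^0\|\le\eta$ and $|\tilde g_i-g_i^0|\le\eta$. In that case $\tilde m(\mathcal X)\subset J_0$, so $\mathcal X\subset S_i$.

Let $\rho=\|\tilde\Phi-\Phi\|_V+\|\tilde m-m\|$ be the current error, and $\rho_0$ its initial value. It is always bounded by a constant. Since $N\ge cn$, some retained triple has all its $d_i\le C\bar d$. Lemma \ref{rigid} with $\Theta=\Psi\circ\Phi^0$, together with \eqref{weak}, gives $\rho_0\le C\bar d^{1/2}$.

From now on we work on the event $\bar d\le T^{-1/4}$. By \eqref{mom}, its complement has probability $O(T^{-s})$. For large $T$ we then have $\rho_0\le\eta$, so the true $m$ and $\Phi$ are feasible in the projections of step (c).

\emph{Step 2: locations and scales.} On $\mathcal X$,
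$$\tilde\Psi(f_i^0)-g_i\tilde m=(\tilde\Psi-\Psi)(f_i^0)+\{\Psi(f_i^0)-\Psi(f_i)\}+\beta_i\mu.$$
There $f_i^0$ takes values in $\Phi^0(V)=\Phi(V)=\tilde\Phi(V)$, so the first and last terms are $O(\rho)$. The middle term integrates to $O(d_i)$ against $1$ and $\tilde m$. The Gram matrix of $(1,\tilde m)$ has a bounded inverse, because $\tilde m$ is Lipschitz with oscillation at least $0.1$ on $\mathcal X$. The least squares coefficients are thus within $C(\rho+d_i)$ of $g_i$.

At the starting value these coefficients equal $g_i^0$. Hence $g_i$ lies in the clipping box unless $d_i\ge c$, and its distance from the box is always at most $Cd_i^2$. For every affine $g$ it follows that
\begin{equation}\label{clip}
|\clip(g)-g_i|\le|g-g_i|+Cd_i^2.
\end{equation}
In particular, step (b) gives $|\tilde g_i-g_i|\le C(\rho+d_i)$.

\emph{Step 3: one triple.} Condition on all earlier rounds. In this step the $\tilde g_i$ may be any points of their boxes. Put $\delta=\rho+\max_i|\tilde g_i-g_i|$, the maximum being over the triple. On $S_i$, both $g_im-\tilde g_i\tilde m$ and $f_i-\tilde f_i$ are $O(\delta)$.

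The statistic $\hat z_i$ is a Taylor expansion in which powers are replaced by products of independent copies, a standard device in functional estimation (Nemirovski, 2000). On $S_i$ it satisfies
\begin{align*}
\E\hat z_i&=\tilde\Psi(f_i)-\tilde g_i\tilde m+O(\delta^s+h^s)\\
&=\phi(g_im)+\beta_i\mu+(g_i-\tilde g_i)\tilde m+O(\delta^s+h^s).
\end{align*}
The function $\phi$ vanishes at $v_0$ and $v_1$, has $\|\phi\|_V\le C\rho$, and has a bounded $s$-th derivative on $\mathbb R$. The length of $V$ is at least $c$. The Landau--Kolmogorov inequality therefore gives $\|\phi^{(j)}\|_V\le C\rho^{1-j/s}$. Expanding about $\tilde g_i\tilde m(x)\in V$, we obtain
\begin{equation}\label{taylor}
\|\phi(g_im)-\phi(\tilde g_i\tilde m)\|_{S_i}\le C\sum_{j=1}^s\rho^{1-j/s}\delta^j.
\end{equation}
The same bound holds for $\|(\beta_i-\tilde\beta_i)\mu\|\le\delta\rho$. Up to these remainders, $\E\hat z_i$ has the form \eqref{z}. Corollary \ref{linear} and Young's inequality give, for every target $\vartheta$ and every $\theta>0$,
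\begin{equation}\label{bias}
|\E U-\vartheta|\le\theta\rho+C_\theta(\delta^s+h^s).
\end{equation}

Since $\hat z_i(x)$ is a multi-affine function of independent bounded variables,
$$|\hat z_i(x)-\E\hat z_i(x)|\le C\sum_l|\hat f_i^{(l)}(x)-\E\hat f_i^{(l)}(x)|.$$
Minkowski's inequality and the bound on the total variations then give
\begin{equation}\label{noise}
\|U-\E U\|_{\psi_2}\le Cq^{-1/2}.
\end{equation}

\emph{Step 4: proof of (i).} Let $\zeta$ be the largest absolute value, over all targets, of the average of $U-\E U$ over the triples. The triples are conditionally independent, there are $O(T^s)$ targets, and $q\asymp Th/k^2$. By \eqref{noise} and \eqref{band}, with conditional probability at least $1-T^{-2s}$,
$$\zeta\le C\{\log T/(nq)\}^{1/2}\le Ckh^s.$$
We assume that this holds in every round, which excludes an event of probability $O(T^{-s})$.

We have $m=\tilde m+\mu$ and $\Phi(v)=\tilde\Phi\{v+\phi(v)\}$. Projection at most doubles the error on the grid, and all feasible functions are Lipschitz. The new error $\rho^+$ is thus at most $C$ times the largest error among the targets, plus $CT^{-s}$. By Step 2, the average of $\delta^s$ over the triples is $O(\rho^s+\bar d^s)$. Taking $\theta$ small in \eqref{bias}, we get
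$$\rho^+\le\rho/4+C(\rho^s+\bar d^s+kh^s).$$
Here $\rho_0$, $\bar d$ and $k_0h^s$ tend to zero uniformly in $n$, and $s\ge2$. By induction, $\rho$ stays small enough that $C\rho^s\le\rho/4$. Hence $\rho^+\le\rho/2+C(\bar d^s+kh^s)$ in every round, and
$$\mathcal L\le2^{-k_0}\rho_0+C\sum_{k=1}^{k_0}2^{1-k}(\bar d^s+kh^s)\le C(T^{-s}+\bar d^s+h^s).$$
Take expectations, using \eqref{mom} and the boundedness of $\mathcal L$ on the excluded events. This proves (i).

\emph{Step 5: proof of (ii).} Now $h\asymp(T\log T)^{-1/2}$. Let $d$ be the largest $d_i$ in a given triple. By Step 2, the function regressed in (c$^*$) has mean $\tilde\Psi(f_i)+O\{(\rho+d)^2+h^s\}$ on $\mathcal X$. Also $\tilde\Psi(f_i)=g_i\tilde m+\beta_i\mu+\phi(g_im)$, and \eqref{taylor} gives $\phi(g_im)=O(\rho+d^s)$ there. Thus $\E\hat g$ is within $C(\rho+d^2+h^s)$ of the true coefficients. The covariance before noise is added is $O(h/q)=O(k^2/T)$, as stated in (c$^*$).

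Let $\bar U(g)=\E U(g)$ for fixed $g$; this is a bounded function. Since $\hat g$ is independent of the replicates used in $U(\cdot)$,
$$\E U^*=\int\bar U\{\clip(\E\hat g+\tau z)\}K_\lambda(z)\,dz.$$
The kernel $K_\lambda$ is a probability density with $s$-th absolute moment $C\lambda^{-s/2}$. By \eqref{clip} and \eqref{bias},
\begin{equation}\label{bias2}
|\E U^*-\vartheta|\le\theta\rho+C_\theta\{\rho^s+d^{2s}+h^s+(\tau/\sqrt\lambda)^s\}.
\end{equation}

For $\lambda\ge1$, the Fourier transform of $K_\lambda^*$ is supported in a ball of radius $C\sqrt\lambda$, and its derivatives up to order eight are $O(e^{C\lambda})$. Hence $\int(1+|z|)|K_\lambda^*(z)|\,dz\le Ce^{C\lambda}$. Moreover $\int K_\lambda^*=1$. Both $\tau$ and $h^s$ are $O(q^{-1/2})$, and $\delta^s\le C\delta$. For each $z$, \eqref{clip}, \eqref{bias} and \eqref{noise} therefore give
$$\big\|U\{\clip(\hat g+\tau z)\}-\vartheta\big\|_{\psi_2}\le C(1+|z|)(q^{-1/2}+\rho+d).$$
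Integrate this against $|K_\lambda^*|$, center, and average over the triples. Defining $\zeta$ from $U^*$, we find that with conditional probability at least $1-T^{-2s}$,
$$\zeta\le Ce^{C\lambda}(\log T/n)^{1/2}(q^{-1/2}+\rho+\bar d).$$

Choose $\lambda=c\log T$ with $e^{C\lambda}\le T^{\kappa/4}$. We have $n^{-1/2}\le T^{-s/2+1/4-\kappa/2}$ and $q^{-1/2}+\bar d\le CT^{-1/4}(\log T)^2$. It follows that $\zeta=o(\rho+h^s)$, uniformly over the rounds. Also $\tau/\sqrt\lambda\le Ckh$. With \eqref{bias2}, the argument of Step 4 now gives
$$\rho^+\le\rho/2+C(\bar d^{2s}+k^sh^s).$$
Summing as before yields $\E\mathcal L\le C(T^{-s}+h^s)$, which is (ii).
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

\begin{proof}
It suffices to prove each term separately. Put $m_0(x)=(x-a)/(b-a)$.

For the first term, take $\Phi=\id$ and fix any $g_i$ satisfying C1 and C4. Add to $m_0$ one of $R\asymp\{nT/\log(nT)\}^{1/(2s+1)}$ smooth bumps of height $cR^{-s}$, where $R\ge2$ and the bumps have disjoint supports in $(a,b)$. For any design, the average Kullback--Leibler divergence from the unperturbed model is at most $Cc^2nTR^{-2s-1}$. This is below $(\log R)/10$ for small $c$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives the lower bound $cR^{-s}$, which is the classical rate of Stone (1982).

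For the second term we construct two pairs $(\Phi,m)$ whose spectra coincide for one value of the scale, and differ by a constant for another. We then hide that constant by randomizing the locations.

\emph{Step 1: the two pairs.} Let $\Delta$ be small, with $1/(20\Delta)$ an integer. Fix a nonzero smooth $\chi$ with compact support in $(0,1/3)$, and put $H(w)=w+c\Delta^s\chi(w/\Delta)$. Let $p_1=20$ and $p_2=21$, and put
$$b_j=p_j/20,\qquad H_j(w)=b_jH(w/b_j).$$
Each $H_j$ is a diffeomorphism of $[0,\Delta/2]$ that is the identity near the ends. Powers of these maps denote iterates. We let them act on any interval of length $\Delta/2$ by translating that interval to $[0,\Delta/2]$.

Let $M$ act as $H^{(-1)^l}$ on $[20l\Delta,(20l+1/2)\Delta]$ for each $l\in\mathbb Z$, and as the identity elsewhere. It fixes $0$ and $1$. Divide the line into the cells
$$I_{1,l}=[l\Delta,(l+1/2)\Delta],\qquad I_{2,l}=[(l+1/2)\Delta,(l+1)\Delta].$$
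Let $P_j(l)$ be $1$ if $\lfloor l/p_j\rfloor$ is even, and $0$ otherwise. Put $\ell_1(u)=u$ and $\ell_2(u)=\Delta/2+b_2u$. Then $\ell_jM\ell_j^{-1}$ acts on $I_{j,l}$ as $H_j^{P_j(l)-P_j(l-1)}$, and it is the identity on the cells of the other type.

For $k_1,k_2\in\{0,1\}$, let $\Phi_{k_1k_2}$ act as $H_1^{P_1(l-k_1)}$ on $I_{1,l}$ and as $H_2^{-P_2(l-k_2)}$ on $I_{2,l}$. Adding exponents cell by cell gives the exact identities
\begin{equation}\label{exact}
\Phi_{10}\ell_1M=\Phi_{00}\ell_1,\qquad \Phi_{10}\ell_2M=\Phi_{11}\ell_2,\qquad \Phi_{11}(v)=\Phi_{00}(v-\Delta)+\Delta.
\end{equation}
The $P_j$ have periods $40$ and $42$, so each $\Phi_{k_1k_2}$ commutes with translation by $840\Delta$.

Hypothesis 0 is $(\Phi,m)=(\Phi_{00},m_0)$, and hypothesis 1 is $(\Phi_{10},M\circ m_0)$. Only the powers $0$ and $\pm1$ of $H$ and $H_j$ occur in these functions. Their derivatives of orders $1$ to $s$ are bounded uniformly in $\Delta$, so both pairs satisfy C1 for large $L$. The two shapes are at distance at least $c\Delta^s$.

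\emph{Step 2: the individuals.} Form $\lfloor n/3\rfloor$ triples. The first member of each triple, and any leftover individual, has $g=\ell_1$. The second member has $g=\ell_1+\alpha^*$, where $\alpha^*\in[0.02,0.03]$ is a multiple of $840\Delta$. By \eqref{exact}, these individuals have the same mean curves under both hypotheses.

The third member has $g=\ell_2-\Delta+\Delta Z$. Here $Z$ is an integer congruent to $0$ modulo $840$ under hypothesis 0, and to $1$ under hypothesis 1. By \eqref{exact}, its mean curve is in both cases
$$F+\Delta Z,\qquad F=\Phi_{00}(\ell_2m_0-\Delta).$$
Let $r=\lceil\log_2(2n)\rceil$. Draw $Z$, independently for each triple, as a sum of $r$ independent uniform variables on $\{0,\ldots,839\}$, conditioned on the required residue. Choose $\Delta\asymp\{r(T+r)\}^{-1/2}$ small enough that
$$840r\Delta\le0.01,\qquad B^2:=T(840r\Delta/\sigma)^2\le r/(4e).$$
Every triple then satisfies \eqref{overlap} and has area $\alpha^*/40\ge1/2000$. Thus C4 holds for all values of the $Z$.

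\emph{Step 3: the hypotheses are close.} We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Any $r-1$ of the summands are jointly independent of the residue of the sum. The two laws of $Z$ therefore have the same moments up to order $r-1$.

For a third member, the sum of the $y_{it}-F(x_{it})$, divided by $\sigma\sqrt T$, is sufficient for $Z$. Its conditional law is $N(\sqrt T\Delta Z/\sigma,1)$, with mean in $[0,B]$. Let $\pi_0$ and $\pi_1$ be its two mixture densities, and $\varphi$ the standard normal density. The Cauchy--Schwarz inequality and the Hermite expansion give
$$\Big(\int|\pi_0-\pi_1|\Big)^2\le\int\frac{(\pi_0-\pi_1)^2}{\varphi}\le\sum_{j\ge r}\frac{B^{2j}}{j!}\le\sum_{j\ge r}4^{-j}.$$
The total variation distance is thus at most $2^{-r}$ for one triple, and at most $n2^{-r}\le1/2$ for the whole sample. Le Cam's two-point argument gives $\mathcal R(n,T)\ge c\Delta^s$, which is the second term.
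\end{proof}

\subsection*{Proof of Theorem \ref{collinear}}

\begin{proof}
The first parameter value has $\Phi=\id$, $m=m_0$ and the given $g_i$. Put $h=(nT)^{-1/(2s+1)}$ and $\theta=c'h^{s-1}$, with $c'$ small. We use the power ambiguity of Grossberg and Nayar (2003), smoothed at its singular point. The functions $\Gamma$ below are needed only on a bounded interval. Outside it, multiply $\Gamma-\id$ by a fixed smooth cutoff.

Suppose first that the line is $\beta={\rm constant}$. Let $\Gamma(w)=(e^{\theta w}-1)/\theta$. Then
$$\Gamma(\alpha_i+\beta m_0)=\Gamma(\alpha_i)+e^{\theta\alpha_i}\Gamma(\beta m_0).$$
The response $\Gamma^{-1}$ and the shape $m_1=\Gamma(\beta m_0)/\Gamma(\beta)$ therefore reproduce the same mean curves. The new points are collinear and within $O(\theta)$ of the old ones, and $\|m_1-m_0\|\ge c\theta$.

Otherwise $g_i(u)=v_*+\beta_i(u-u_*)$ for fixed $u_*$ and $v_*$. Let $\omega$ be smooth and positive, with $\omega(w)=|w|$ for $|w|\ge1$. Put $\Gamma(w)=w\{h\omega(w/h)\}^\theta$. On bounded sets,
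$$\Gamma-\id=O(\theta),\qquad \Gamma'=1+o(1),\qquad \Gamma^{(j)}=O(\theta h^{1-j})\quad(2\le j\le s).$$
The difference $\Gamma(\beta_iw)-\beta_i^{1+\theta}\Gamma(w)$ vanishes for $|w|\ge Lh$, and is $O(\theta h)$ otherwise.

The second parameter value has response $v\mapsto v_*+\Gamma^{-1}(v-v_*)$, applied to the curves $v_*+\beta_i^{1+\theta}\Gamma(m_0-u_*)$. Its shape $m_1$ is $\Gamma(m_0-u_*)$, normalized at $a$ and $b$. This value satisfies C1, and its points are collinear and within $O(\theta)$ of the given ones.

The two sets of mean curves differ by $O(h^s)$, on an interval of length $O(h)$ only. Since $Th\ge1$, the Kullback--Leibler divergence is $O(nTh^{2s+1})=O(1)$. On a fixed subinterval of $[0,1]$ away from $u_*$, the function $\Gamma''(u-u_*)$ has constant sign and size of order $\theta$. Hence $\|m_1-m_0\|\ge c\theta$. In both cases the two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof.
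\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} Bigot, J. and Gendre, X. (2013). Minimax properties of Fr\'echet means of discretely sampled curves. \emph{Ann. Statist.} 41, 923--956.
\bibitem{BW} Burslem, L. and Wilkinson, A. (2004). Global rigidity of solvable group actions on $S^1$. \emph{Geom. Topol.} 8, 877--924.
\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{DM} Debevec, P. E. and Malik, J. (1997). Recovering high dynamic range radiance maps from photographs. \emph{Proc. SIGGRAPH}, 369--378.
\bibitem{DF} D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\bibitem{GN} Grossberg, M. D. and Nayar, S. K. (2003). Determining the camera response from images: what is knowable? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25, 1455--1467.
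\bibitem{H} Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. \emph{Econometrica} 69, 499--513.
\bibitem{HM} Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35, 2589--2619.
\bibitem{KE} Kneip, A. and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. \emph{Ann. Statist.} 23, 551--570.
\bibitem{LSM} Lawton, W. H., Sylvestre, E. A. and Maggio, M. S. (1972). Self modeling nonlinear regression. \emph{Technometrics} 14, 513--532.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{MFCY} Ma, W., Feng, Y., Chen, K. and Ying, Z. (2013). Functional and parametric estimation in a semi- and nonparametric model with application to mass-spectrometry data. arXiv:1305.1385.
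\bibitem{N} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}, Lecture Notes in Math. 1738. Springer.
\bibitem{NS} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem{SC} Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\bibitem{S} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem{To} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
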